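\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\om}{\omega}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\aaa}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\ah}{\widehat{\alpha}}
\newcommand{\ab}{\overline{\alpha}}

\begin{document}

\title{A short proof of the error estimate for finite element operator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error estimate of Hong, Ko and Lee for the finite element operator network (FEONet). We first invert the finite element matrix at the training points, and only afterwards pass from the sample to the population. In this order, the generalization step concerns one scalar function at a time and does not involve the matrix, so no complexity bound for the class of residuals is needed. The argument also lowers the power of the condition number in the generalization term from $1+3d/2$ to $3d/4$, and it does not require the equation to be self-adjoint.
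\end{abstract}

\section{Introduction}

Neural networks are used both to solve a single partial differential equation \cite{PINN} and to learn the solution map of a parametric family of equations \cite{DeepONet}. The second task usually calls for a large supply of precomputed solutions. The finite element operator network (FEONet) of Lee, Ko and Hong \cite{FEONet} does without them. Its output is a vector of finite element coefficients, and it is trained on the residual of the Galerkin system at randomly drawn parameters.

Convergence of such methods for a fixed discretization was studied in \cite{KYH,FEONet}. Hong, Ko and Lee \cite{HKL} then obtained a rate in which the mesh size $h$, the width $n$ and the number of samples $M$ all vary. They consider the problem
\begin{equation}\label{pde}
-\operatorname{div}(\aaa(x)\nabla u)+\bb(x)\cdot\nabla u+c(x)u=f(x,\om)\quad\text{in }D\subset\R^d,\qquad u=0\quad\text{on }\partial D,
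\end{equation}
with a random parameter $\om\in\Omega$. Their main result \cite[Theorem 4.10]{HKL} states that, for $\bb=0$ and elements of degree $\ell$, the prediction $u_{h,n,M}$ satisfies
\begin{equation}\label{HKL}
\EE\big[\|u-u_{h,n,M}\|_{L^1(\Omega;L^2(D))}\big]\lesssim h^{\ell+1}+\frac{\kappa(A)^{1+d}}{\sqrt n}+\frac{\kappa(A)^{1+3d/2}}{\sqrt M},
\end{equation}
where $\kappa(A)$ is the condition number of the finite element matrix. We know of no other proof of \eqref{HKL}. The later paper \cite{Sparse} treats universal approximation and stability for a sparse version of the network.

The proof in \cite{HKL} splits the error at a minimizer of the population loss and proves a separate theorem for each part. It must then bound the Rademacher complexity of the residual norms $|A\alpha-F|$. This is done through three auxiliary families of function classes and a sum over all entries of $A$. The step is delicate, because Rademacher averages do not respect pointwise inequalities between functions, and the Euclidean norm calls for a vector form of the contraction principle, such as that of \cite{Maurer}. Uniform convergence of the residual loss is also the route taken for related methods in \cite{SZK,QDC}.

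The purpose of this paper is to prove \eqref{HKL} without these steps. At the training points, minimality of the residual bounds the error in the coefficients directly. The $\ell^1$ norm of this error is a sum of scalar functions, and each of them can be carried from the sample to the population separately. Thus we need neither the population loss, nor its minimizer, nor the class of residuals, nor an upper bound for the entries or eigenvalues of $A$.

Estimating the error on the sample first and comparing norms afterwards is a familiar pattern in nonparametric regression \cite[Chapters 13--14]{Wainwright}. Our contribution is to use it to remove the matrix from the statistical part of the FEONet analysis. The remaining ingredients are three known facts about scalar two-layer networks, due to Barron, Klusowski, Maurey, Bach, and E, Ma and Wu \cite{Barron,KB,Pisier,Bach,EMW}. They are quoted in \cite{HKL}, and here they are proved in full. From \cite{HKL} we take two ideas: writing each coefficient as an integral of $f$, and giving each coefficient its own block of neurons.

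Section \ref{sec:frame} fixes the setting. Section \ref{sec:coef} contains the three auxiliary estimates, and Section \ref{sec:main} proves the theorem. We close with some concluding remarks.

\section{Framework for the error analysis}\label{sec:frame}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm and $\|\cdot\|$ for the spectral norm of a matrix. Constants in $\lesssim$ and $\simeq$ do not depend on $h$, $n$ or $M$. The domain $D$ is bounded, and the form
\[
B[u,v]=\int_D\big(\aaa\nabla u\cdot\nabla v+(\bb\cdot\nabla u)v+cuv\big)\dd x
\]
is assumed to be bounded and coercive on $H^1_0(D)$, as it is under the hypotheses of \cite{HKL}. It need not be symmetric.

\subsection{The FEONet scheme}

Let $\Omega\subset\R^m$ be a compact set with a Borel probability measure $P$, and let $\om_1,\dots,\om_M$ be independent samples from $P$. We set
\[
Pg=\int_\Omega g\dd P,\qquad P_Mg=\frac1M\sum_{i=1}^Mg(\om_i),
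\]
and take $L^1(\Omega)$ with respect to $P$. Let $\phi_1,\dots,\phi_N\in H^1_0(D)$ be the nodal basis of the continuous elements of degree $\ell$. As in \cite[Section 2.2]{HKL}, the mesh is shape-regular and all elements have diameter comparable to $h$. The finite element solution is $u_h=\sum_j\alpha^*_j(\om)\phi_j$, where
\[
A\alpha^*(\om)=F(\om),\qquad A_{ij}=B[\phi_j,\phi_i],\qquad F_i(\om)=\int_Df(x,\om)\phi_i(x)\dd x.
\]
The FEONet replaces $\alpha^*$ by a network $\alpha:\Omega\to\R^N$ trained on the empirical loss
\begin{equation}\label{loss}
\LL^M(\alpha)=P_M|A\alpha-F|=P_M|A(\alpha-\alpha^*)|.
\end{equation}
(The constant factor $|\Omega|$ in the loss of \cite{HKL} does not affect the minimizers.)

For an integer $\beta$, let $C^\beta(\Omega)$ consist of the restrictions to $\Omega$ of functions on $\R^m$ with bounded continuous derivatives up to order $\beta$, normed by the infimum of the $C^\beta$ norms of the extensions. By Whitney's theorem \cite{Whitney}, this is the usual space when $\Omega$ is, for example, the closure of a Lipschitz domain.

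\begin{assumption}\label{ass}
We have $f\in C(\Omega;H^{\ell-1}(D))$ and $f\in L^1(D;C^\beta(\Omega))$ for an integer $\beta>m/2+2$. Moreover, the classical finite element estimate holds:
\begin{equation}\label{fem}
\|u-u_h\|_{L^1(\Omega;L^2(D))}\lesssim h^{\ell+1}.
\end{equation}
\end{assumption}

The conditions on $f$ are Assumptions 2.1 and 4.5 of \cite{HKL}. The estimate \eqref{fem} follows from C\'ea's lemma and the Aubin--Nitsche argument whenever $\|u\|_{H^{\ell+1}(D)}\lesssim\|f\|_{H^{\ell-1}(D)}$ and the adjoint problem is $H^2$-regular \cite[Chapter 5]{BS}. Elliptic regularity is invoked in the same way in \cite[Section 4.1]{HKL}. Remark \ref{rem:hyp} shows that assuming \eqref{fem} costs no generality.

\subsection{Estimates for the finite element matrix}

Scaling to the reference element gives the standard relations
\begin{equation}\label{scaling}
N\simeq h^{-d},\qquad\Big\|\sum_jy_j\phi_j\Big\|_{L^2(D)}\simeq\frac{|y|}{\sqrt N},\qquad\|\phi_j\|^2_{H^1(D)}\simeq h^{d-2},\qquad\sum_j|\phi_j(x)|\lesssim1.
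\end{equation}
With $\kappa(A)=\|A\|\|A^{-1}\|\ge1$, the only facts about $A$ that we use are
\begin{equation}\label{matrix}
\|A^{-1}\|\lesssim N\lesssim\kappa(A)^{d/2}.
\end{equation}
They are classical (see \cite{EG}), and we recall the reasons. Coercivity gives $|y||Ay|\ge y\cdot Ay\gtrsim|y|^2/N$, which is the first bound. The second serves only to express the result in terms of $\kappa(A)$. To see it, let $y$ be the coefficient vector of the Galerkin solution for $f\equiv1$. Then $|Ay|\lesssim N^{-1/2}$. These solutions converge in $L^2(D)$ to a nonzero function, so $|y|\gtrsim N^{1/2}$ for $h$ below some $h_0$. Since $\|A\|\ge A_{11}\gtrsim h^{d-2}$, we get $\kappa(A)\gtrsim h^{d-2}N\simeq N^{2/d}$. For $h\ge h_0$ we have $N\lesssim1\le\kappa(A)$.

\subsection{Two-layer networks and the Barron space}

Let $\sigma(t)=\max\{t,0\}$. For $w\in\R^{m+1}$, write $\sigma_w(\om)=\sigma(w\cdot(\om,1))$. Put $S=\{w:|w|_1=1\}$ and $R=\max_{\om\in\Omega}|(\om,1)|$, so that $|\sigma_w|\le R$ for $w\in S$. The Barron space $\WW$ consists of the functions $g:\Omega\to\R$ for which
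\[
\|g\|_\WW=\inf\Big\{|\mu|(S):\ g=\int_S\sigma_w\dd\mu(w)\text{ on }\Omega\Big\}
\]
is finite, where $\mu$ ranges over signed measures. Adding measures shows that this norm is countably subadditive. By homogeneity of $\sigma$, a superposition $\int a\sigma_w\dd\rho(a,w)$ has norm at most $\int|a||w|_1\dd\rho$. Conversely, if $\mu\neq0$ represents $g$, then drawing $w$ from $|\mu|/|\mu|(S)$ gives
\begin{equation}\label{mean}
g=\EE[a\sigma_w],\qquad w\in S,\quad|a|=|\mu|(S).
\end{equation}
Hence $\|\cdot\|_\WW$ is the probabilistic Barron norm of \cite{EMW} that is used in \cite{HKL}.

The ansatz class of \cite[Section 4.2]{HKL} consists of two-layer networks in which every output has path norm at most
\[
Q=2\max_{1\le j\le N}\|\alpha_j^*\|_\WW,
\]
a number which is finite by Lemma \ref{lem:reg} below. With $n$ hidden neurons, this class is
\[
\NN_n^*=\Big\{\alpha:\Omega\to\R^N\ :\ \alpha_j=\sum_{r=1}^na_{jr}\sigma_{w_r}\ \text{ and }\ \sum_{r=1}^n|a_{jr}||w_r|_1\le Q\ \text{ for all }j\Big\}.
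\]
Let $\ah$ be any minimizer of $\LL^M$ over $\NN_n^*$, chosen measurably in the sample. The prediction is $u_{h,n,M}=\sum_j\ah_j\phi_j$. We shall use only that
\begin{equation}\label{min}
\max_j\|\ah_j\|_\WW\le Q\qquad\text{and}\qquad\LL^M(\ah)\le\LL^M(\alpha)\quad\text{for all }\alpha\in\NN_n^*.
\end{equation}
The proof therefore also covers the larger class, likewise appearing in \cite{HKL}, in which each output has $n$ neurons of its own.

\section{Estimates for the coefficients}\label{sec:coef}

\subsection{Regularity}

We begin with the size of $Q$. The Fourier argument below is that of Barron \cite{Barron} and Klusowski and Barron \cite{KB}.

\begin{lemma}[Regularity]\label{lem:reg}
We have $\|g\|_\WW\lesssim\|g\|_{C^\beta(\Omega)}$ for all $g\in C^\beta(\Omega)$. Consequently, $Q\lesssim N$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\cos(t+\theta)$, $\xi\in\R^m$ and $T=R|\xi|$. For $|t|\le T$, Taylor's formula reads
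\[
\psi(t)=\psi(-T)\sigma(1)+\psi'(-T)\sigma(t+T)+\int_{-T}^T\psi''(s)\sigma(t-s)\dd s.
\]
Taking $t=\xi\cdot\om$ gives $\|\cos(\xi\cdot\om+\theta)\|_\WW\le1+(1+2T)(|\xi|_1+T)\lesssim1+|\xi|^2$.

Now multiply an extension of $g$ of nearly minimal norm by a fixed smooth cutoff, equal to $1$ on $\Omega$ and supported inside a cube. Its Fourier series on the cube gives $g(\om)=\sum_\xi c_\xi\cos(\xi\cdot\om+\theta_\xi)$ on $\Omega$, where $\xi$ runs over a lattice and $c_\xi$ is the modulus of the Fourier coefficient. By the Cauchy--Schwarz inequality, Parseval's identity and $2(\beta-2)>m$,
\[
\|g\|_\WW\lesssim\sum_\xi(1+|\xi|^2)c_\xi\le\Big(\sum_\xi(1+|\xi|^2)^{2-\beta}\Big)^{1/2}\Big(\sum_\xi(1+|\xi|^2)^\beta c_\xi^2\Big)^{1/2}\lesssim\|g\|_{C^\beta(\Omega)}.
\]
Finally, $\alpha_j^*=\int_DG_j(x)f(x,\cdot)\dd x$ with $G_j=\sum_k(A^{-1})_{jk}\phi_k$, and $|G_j|\lesssim\|A^{-1}\|\lesssim N$ by \eqref{scaling} and \eqref{matrix}. Thus $\|\alpha_j^*\|_{C^\beta(\Omega)}\lesssim N\|f\|_{L^1(D;C^\beta(\Omega))}$, and $Q\lesssim N$.
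\end{proof}

\subsection{Approximation error}

Next we construct one comparison network by Maurey's sampling argument \cite{Pisier,Barron}.

\begin{lemma}[Approximation error]\label{lem:app}
There is $\ab\in\NN_n^*$, not depending on the sample, such that
\[
P|\ab-\alpha^*|\le\sqrt2\,RNQ/\sqrt n.
\]
\end{lemma}

\begin{proof}
If $Q=0$ or $n<N$, take $\ab=0$ and use $|\alpha^*|\le R\sqrt NQ$. Otherwise let $k=\lfloor n/N\rfloor\ge n/(2N)$. By \eqref{mean}, $\alpha_j^*$ is the mean of a random neuron $a\sigma_w$ with $w\in S$ and $|a|\le Q$. The average of $k$ independent copies has path norm at most $Q$, and its variance at each $\om$ is at most $R^2Q^2/k$. Hence some realization $\ab_j$ satisfies $P|\ab_j-\alpha_j^*|^2\le R^2Q^2/k$. The network $\ab=(\ab_1,\dots,\ab_N)$ uses $kN\le n$ neurons, and $P|\ab-\alpha^*|\le(NR^2Q^2/k)^{1/2}$.
\end{proof}

\subsection{Generalization error}

The sample enters our generalization step through the single random number
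\[
\Delta=\sup_{\|g\|_\WW\le1}\big(P|g|-P_M|g|\big)\ge0,
\]
which depends on neither the mesh nor the equation. The following bound is the standard Rademacher computation for the Barron ball \cite{Bach,EMW}. All suprema are over separable families of continuous functions, and so are measurable.

\begin{lemma}[Generalization error]\label{lem:gen}
We have $\EE\Delta\le4R/\sqrt M$.
\end{lemma}

\begin{proof}
Let $\varepsilon_1,\dots,\varepsilon_M$ be independent uniform signs. We use the scalar contraction principle (\cite{LT}, \cite[Lemma 26.9]{SB}): if $T\subset\R^M$ is bounded and $\psi:\R\to\R$ is $1$-Lipschitz, then
\begin{equation}\label{contr}
\EE\sup_{t\in T}\sum_i\varepsilon_i\psi(t_i)\le\EE\sup_{t\in T}\sum_i\varepsilon_it_i.
\end{equation}
To prove it, fix all signs but $\varepsilon_i$ and let $r(t)$ be the sum of the other terms. Twice the average over $\varepsilon_i$ is
\[
\sup_{s,t\in T}\big[r(s)+r(t)+\psi(s_i)-\psi(t_i)\big]\le\sup_{s,t\in T}\big[r(s)+r(t)+|s_i-t_i|\big].
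\]
The absolute value can be dropped by symmetry in $s$ and $t$, so $\psi$ can be removed from one term at a time.

In the definition of $\Delta$, write $P|g|$ as the expected average over an independent sample $\om_1',\dots,\om_M'$, and move this expectation outside the supremum. Exchanging $\om_i$ and $\om_i'$ whenever $\varepsilon_i=-1$ preserves the joint law. With $z_i=(\om_i,1)$, we obtain
\begin{align*}
M\,\EE\Delta&\le\EE\sup_{\|g\|_\WW\le1}\sum_i\varepsilon_i\big(|g(\om_i')|-|g(\om_i)|\big)\le2\,\EE\sup_{\|g\|_\WW\le1}\sum_i\varepsilon_i|g(\om_i)|\\
&\le2\,\EE\sup_{\|g\|_\WW\le1}\sum_i\varepsilon_ig(\om_i)\le2\,\EE\sup_{|w|\le1}\Big|\sum_i\varepsilon_i\sigma(w\cdot z_i)\Big|\\
&\le4\,\EE\sup_{|w|\le1}\sum_i\varepsilon_i\sigma(w\cdot z_i)\le4\,\EE\Big|\sum_i\varepsilon_iz_i\Big|\le4R\sqrt M.
\end{align*}
The second line uses \eqref{contr} and the definition of $\|\cdot\|_\WW$. In the third line, removing the absolute value costs a factor $2$, since the signs are symmetric and the sum vanishes at $w=0$. The last two steps are \eqref{contr} and $\EE|\sum_i\varepsilon_iz_i|^2\le MR^2$.
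\end{proof}

\section{Error estimate for the predicted solution}\label{sec:main}

We can now prove the main result. Since $\kappa(A)\ge1$, it contains \eqref{HKL}.

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, the FEONet prediction for \eqref{pde} satisfies, for all $n,M\ge1$,
\[
\EE\big[\|u-u_{h,n,M}\|_{L^1(\Omega;L^2(D))}\big]\lesssim h^{\ell+1}+\frac{\kappa(A)^{1+d}}{\sqrt n}+\frac{\kappa(A)^{3d/4}}{\sqrt M}.
\]
\end{theorem}

\begin{proof}
Let $e=\ah-\alpha^*$, and let $\ab$ be the network of Lemma \ref{lem:app}. On the sample, \eqref{loss} and \eqref{min} give
\begin{equation}\label{step1}
P_M|e|\le\|A^{-1}\|\,\LL^M(\ah)\le\|A^{-1}\|\,\LL^M(\ab)\le\kappa(A)\,P_M|\ab-\alpha^*|.
\end{equation}
Each component has $\|e_j\|_\WW\le2Q$. Therefore, by the definition of $\Delta$,
\begin{equation}\label{step2}
P|e|\le\sum_{j=1}^NP|e_j|\le\sum_{j=1}^N\big(P_M|e_j|+2Q\Delta\big)\le\sqrt N\,P_M|e|+2NQ\Delta.
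\end{equation}
As $\ab$ is deterministic, $\EE P_M|\ab-\alpha^*|=P|\ab-\alpha^*|$. Insert \eqref{step1} into \eqref{step2} and take expectations. By \eqref{scaling} and Lemmas \ref{lem:app} and \ref{lem:gen},
\begin{equation}\label{step3}
\EE\big[\|u_h-u_{h,n,M}\|_{L^1(\Omega;L^2(D))}\big]\lesssim\frac{\EE P|e|}{\sqrt N}\le RQ\bigg(\frac{\sqrt2\,\kappa(A)N}{\sqrt n}+\frac{8\sqrt N}{\sqrt M}\bigg).
\end{equation}
Finally, $Q\lesssim N\lesssim\kappa(A)^{d/2}$ by Lemma \ref{lem:reg} and \eqref{matrix}. Adding \eqref{fem} completes the proof.
\end{proof}

\begin{remark}\label{rem:hyp}
The estimate \eqref{fem} and the bound on the path norms belong to the setting of \cite[Section 4]{HKL}, although they are not repeated in the statement of Theorem 4.10 there. Neither can be omitted. First, \eqref{step3} does not use \eqref{fem}, so letting $n,M\to\infty$ shows that \eqref{HKL} itself implies \eqref{fem}. Second, let $f=0$ and let $P$ be uniform on $\Omega=[0,1]$. For every $t>0$, the unconstrained network $\alpha(\om)=t\,\sigma(\om-\max_i\om_i)(1,0,\dots,0)$ has zero empirical loss, while its expected error is a positive multiple of $t$.
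\end{remark}

\begin{remark}
The loss enters only through \eqref{step1}. Suppose that the residual is preconditioned by an invertible matrix $K$, as in the experiments of \cite[Section 5]{HKL}, so that the loss is $P_M|K^{-1}(A\alpha-F)|$. Then \eqref{step3} holds with $\kappa(K^{-1}A)$ in place of $\kappa(A)$, and its second term is unchanged.
\end{remark}

\section{Conclusion}

We have derived the FEONet error estimate from a stability inequality on the sample, \eqref{step1}, and a componentwise comparison of the sample with the population, \eqref{step2}. The finite element matrix appears only in the first of these. This removes the complexity analysis of the residuals and improves the generalization term. It also covers convection--diffusion equations, including the one used in \cite[Section 5.2]{HKL} to test the estimate numerically. We do not claim that the remaining powers of $\kappa(A)$ are optimal, and, as in \cite{HKL}, the optimization error is not considered.

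\end{document}
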